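# Paying for Enclosure: Exit to the Commons and the Limits of Land Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Baker and Conning (2023), decentralized enclosure can fall short of a second-best benchmark, and full regulation of the commons combined with full compensation restores efficiency. This paper finds the most that any self-financing policy can achieve in that model when workers can always leave for the commons, where at most a fraction $\mu$ of their possession rents can be collected. With identical plots, $\mu=0$ and high productivity gains from enclosure, no time-invariant policy improves on laissez-faire. This holds for every smooth concave constant-returns technology. For Cobb-Douglas economies in which partial enclosure is first best, we solve the problem for every $\mu$, allowing public borrowing and time-varying policy with risk-neutral workers. The first best is attainable exactly when $\mu$ is at least the first-best ratio of enclosure costs to total land rent, which is less than one. Above a population density threshold, a state with sufficiently small $\mu$ does best by enclosing all land for part of the time and using the revenue to subsidize employment for the rest.

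## 1 Introduction

Writers from Wakefield (1849) to Domar (1970) have observed that free land limits what can be taken from labor. A worker who can leave for the frontier need not accept less than the frontier offers. The observation is usually applied to landlords and employers. It applies equally to a benevolent government that needs revenue to improve the allocation of land.

Baker and Conning (2023), henceforth BC, study an economy in which land can be enclosed at a cost while labor moves freely to whatever land remains open. They compare decentralized enclosure with a second-best planner who chooses the enclosure rate but cannot control entry to the commons. Where enclosure brings large productivity gains, they find too little of it and suggest subsidies. They also show that the first best is restored when both the regulation of the commons, $\mu$, and the compensation paid by enclosers, $\tau$, equal one.

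Their planner faces no budget constraint. Yet the additional enclosures lose money, and a state that cannot collect from commoners has nobody to charge. Their planner also leaves hiring to the market, although the state could subsidize it. The second best is therefore neither an upper nor a lower bound on what policy can do.

In this paper we find the exact bound. The government may do anything on enclosed land, subject to two restrictions: it has no outside resources, and it can take at most a fraction $\mu$ of possession rents from a worker on the commons. We obtain three results for BC's economy of identical plots. The last two use their Cobb-Douglas technology and concern the case where partial enclosure is first best. In the other cases the first best is attainable even at $\mu=0$.

First, when $\mu=0$, no time-invariant policy raises output anywhere in BC's region of insufficient enclosure (Proposition 1). Every laissez-faire equilibrium there is constrained efficient.

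Second, a limited capacity to regulate goes further than BC's instruments suggest (Proposition 2). By taxing enclosure and subsidizing hiring, a state with capacity $\mu$ can reproduce the equilibrium in which both of BC's parameters equal some $s>\mu$. Whenever capacity is of any use to a time-invariant policy, this is its best use. The first best is attainable if and only if

$$
\mu\ \ge\ \mu^*=\frac{\text{enclosure costs}}{\text{total land rent}},
$$

with both quantities evaluated at the first best. This threshold is below one, and it tends to zero as the productivity gain from enclosure vanishes.

Third, we solve the problem over all time-varying and random policies, assuming risk neutrality and a perfect capital market (Proposition 3). The threshold $\mu^*$ cannot be lowered. But below a second threshold $\hat\mu$, the optimal plan must spend part of the time with *all* land enclosed. Closing the commons removes the exit option and acts as the tax that the state cannot levy. The threshold $\hat\mu$ is positive above a critical population density and zero below it (Proposition 4).

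Section 2 reviews related work, and Section 3 sets out the model. Section 4 treats an unregulated commons. Section 5 solves the general problem. Section 6 gives the density threshold, a numerical example and an extension to heterogeneous land. Section 7 concludes.

## 2 Related Literature

The closest work is BC, from whom we take the model, the parameters $\mu$ and $\tau$, and the equilibrium formulas. They build on de Meza and Gould (1992), who showed that private decisions to enforce property rights can be excessive or insufficient. Weitzman (1974) and Samuelson (1974) showed that labor can lose from efficient privatization. Fischer and Laxminarayan (2010) and Costello, Quérou and Tomini (2015) study resources of which only a part is protected. To our knowledge, none of these papers characterizes what self-financing policy can achieve when enclosure is costly and workers can exit.

Several of our ingredients are familiar from public finance. Wage subsidies as a remedy for a distorted dual labor market appear in Bhagwati and Srinivasan (1974), and McCool (1982) examines the problem of financing them. Emran and Stiglitz (2005) show that an untaxable sector can overturn standard prescriptions. Besley and Persson (2009) stress that the capacities to tax and to support property rights are complementary.

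That a nonconvex constraint can make random or cyclical policy optimal is known from Stiglitz (1982) and Hagedorn (2010). Our method of supporting prices and concave envelopes is standard. What is new is the determination of the envelope for the enclosure economy, and with it the optimal policy and its thresholds.

BC also formalize Wakefield's program, as the choice of a rent-maximizing monopolist. Here a similar policy is chosen by a government that cares only about total output.

## 3 The model

### 3.1 Technology and endowments

Normalize land and labor to one. An *allocation* $a=(t,l)\in[0,1]^2$ gives the shares of land and labor in the enclosed sector. Net output is

$$
Y(a)=\theta F(t,l)-\kappa t+F(1-t,1-l),\qquad F(t,l)=t^{\beta}l^{\alpha},
$$

where $\alpha\in(0,1)$ and $\beta=1-\alpha$. The parameter $\theta>0$ is the productivity factor on enclosed land, and $\kappa>0$ is the per-period cost of enclosure. In BC's notation $\kappa=c/(A\bar l^{\alpha})$, so $\kappa$ falls as population density $\bar l$ rises. No enclosure, $(0,0)$, yields $1$. Full enclosure, $(1,1)$, yields

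$$
g=\theta-\kappa .
$$

The average product on the commons is

$$
w(a)=\frac{F(1-t,1-l)}{1-l}\qquad (l<1).
$$

For $t<1$ we define $w(t,1)$ as the limit as $l\to1$, which is infinite in the Cobb-Douglas case. Under full enclosure there is no commons, and $w(1,1)=0$.

A *laissez-faire equilibrium* is an allocation and a wage $\omega\ge w$ with the following properties. Every worker earns $\omega$, and enclosed land hires to maximize profit. The resulting rent is at least $\kappa$ if $t>0$ and at most $\kappa$ if $t<1$. A sector with no land has no labor. As in BC, the economy is *high-TFP* if $\theta\ge1/\alpha$.

### 3.2 Self-financing policies

A share $\beta$ of a commoner's product is possession rent. We use BC's interpretation of $\mu\in[0,1]$ as an access fee: the authority can collect at most $\beta\mu w$ from a commoner. A worker can therefore always secure $q_\mu w$, where

$$
q_\mu=1-\beta\mu .
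$$

The cap covers all levies on commoners. This is necessary for $\mu$ to have meaning, since a head tax rebated to wage workers is an access fee.

Time is continuous. Everyone is risk neutral and has no outside wealth. The authority can borrow and lend at the common discount rate and insure at fair odds. A *plan* is a probability distribution over allocations, recording the expected share of discounted time spent in each. Its value is $E[Y]$.

**Definition (Sustainability).** A plan is *$\mu$-sustainable* if

$$
E[Y]\ \ge\ q_\mu E[w]. \tag{1}
$$

An allocation is $\mu$-sustainable if the time-invariant plan that always uses it is.

Every self-financing policy satisfies (1), whatever taxes, subsidies, job rationing or long-term contracts it uses. Each worker can secure $q_\mu E[w]$ by always staying on the commons, and total income is $E[Y]$.

Conversely, every plan satisfying (1) can be financed. The authority can operate the enclosed land, pay its employees $q_\mu w$ and charge commoners the full fee. No worker then wishes to move, and net public receipts are $Y-q_\mu w$ at each date.

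Let $U(\mu)$ be the highest output of a $\mu$-sustainable allocation, and let $V(\mu)$ be the highest value of a $\mu$-sustainable plan. Allocations with $w=\infty$ have zero weight in any sustainable plan, so we disregard them. All others satisfy $F(1-t,1-l)=(1-l)w$.

## 4 The constrained efficiency of private enclosure

In this section only, $F$ may be any continuous, nondecreasing, concave, constant-returns technology that is differentiable at positive inputs, with $F(1,1)=1$. Write $F_T$ and $F_L$ for the marginal products of land and labor. High-TFP now means $\theta F_L(1,1)\ge1$. Let $G(t,l)=\theta F(t,l)-\kappa t$.

**Proposition 1 (An Unregulated Commons).** *Let $\mu=0$.*

1. *$U(0)=\max\{1,\ \max_{0\le y\le1}G(y,1)\}$.*
2. *In a high-TFP economy, every laissez-faire equilibrium attains $U(0)$. In any other economy, $U(0)=\max\{1,g\}$.*
3. *Suppose a high-TFP economy has a laissez-faire equilibrium with $t<1$ and wage $\omega$. Then every sustainable plan with value above $U(0)$ puts positive weight on allocations with $w<\omega$.*

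*Proof:* Let $\bar U$ be the expression in part 1. We first show that a sustainable allocation has $Y\le\bar U$. This is clear for $(0,0)$.

Suppose $t\le l$ and $l>0$. Sustainability gives $Y=G(t,l)+(1-l)w\le G(t,l)+(1-l)Y$. Hence $Y\le G(t/l,1)\le\bar U$.

Suppose $t>l$. Both $F$ and $G$ are concave and homogeneous of degree one, hence superadditive. If $G(t,l)\le F(t,l)$, then $Y\le F(1,1)=1$. Otherwise $(\theta-1)F(t,l)>\kappa t$, so $\theta>1$. The commons has more labor per unit of land than the enclosed sector, so also $(\theta-1)F(1-t,1-l)\ge\kappa(1-t)$. Then $Y\le G(t,l)+G(1-t,1-l)\le g\le\bar U$.

Now take a laissez-faire equilibrium of a high-TFP economy. It is sustainable, because $Y\ge\omega\ge w$.

If $t<1$, enclosure yields no profit. So $Y=\omega$, and

$$
G(t',l')\le\omega l'\quad\text{for all }(t',l'). \tag{2}
$$

Moreover $\omega\ge1$. Indeed, if $t\le l$ then $\omega\ge w\ge1$, and if $t>l$ then optimal hiring gives $\omega\ge\theta F_L(1,1)\ge1$. Hence $Y\ge\bar U$.

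If $t=1$, then $\theta F_T(1,1)\ge\kappa$, so $G(\cdot,1)$ is nondecreasing on $[0,1]$. Euler's theorem gives $Y=g\ge\theta F_L(1,1)\ge1$, and again $Y\ge\bar U$.

In an economy that is not high-TFP, concavity gives, for $y\in[0,1]$,

$$
G(y,1)\le\theta F_L(1,1)+\bigl(\theta F_T(1,1)-\kappa\bigr)y\le\max\{1,g\}.
$$

So $\bar U=\max\{1,g\}$, which the better of no enclosure and full enclosure sustainably attains. This proves parts 1 and 2.

For part 3, (2) shows that any allocation with $w\ge\omega$ has $Y\le w$. If a sustainable plan uses only such allocations, then $Y=w$ almost surely. Almost every allocation it uses is then sustainable, so $E[Y]\le U(0)$. ∎

The two inefficiencies that BC identify thus differ in kind. Excessive enclosure can be cured by a prohibition, which needs no revenue. Curing insufficient enclosure needs revenue, and the gain accrues to workers as a higher exit option, where it cannot be taxed. BC's Proposition 5 solves their planner's problem, but in a high-TFP economy with $\mu=0$ its solution cannot be financed whenever it beats laissez-faire.

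## 5 Optimal policy with a regulated commons

We return to the Cobb-Douglas technology. If no enclosure or full enclosure is first best, it is already $0$-sustainable. We therefore assume, through Section 6.2, that partial enclosure is first best. By BC's Proposition 1, this means

$$
\theta>1,\qquad \beta(\Lambda_1-1)\Lambda_1^{-\alpha}<\kappa<\beta(\Lambda_1-1),\qquad\text{where }\Lambda_1=\theta^{1/\beta}. \tag{3}
$$

Equivalently, $\bar l$ lies between their thresholds $\bar l^1_0$ and $\bar l^1_1=\Lambda_1\bar l^1_0$.

### 5.1 The frontier between output and the exit option

Our candidate allocations are the equilibria of BC's extended model with both of their parameters set to a common value $s$. It is convenient to allow negative $s$. Let $s_H=(1-\alpha\theta)/\beta<1$. For $s\in[s_H,1]$, put $q_s=1-\beta s$ and

$$
\Lambda_s=\Bigl(\frac{\alpha\theta}{q_s}\Bigr)^{1/\beta},\qquad
D_s=\theta\Lambda_s^{\alpha}-s,\qquad
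x_s=\Bigl(\frac{\beta D_s}{\kappa}\Bigr)^{1/\alpha},\qquad
y_s=\frac{x_s}{\Lambda_s}.
$$

Here $\Lambda_s\ge1$ and $D_s>0$. The numbers $x_s$ and $y_s$ will be land per worker on the commons and on enclosed land.

We often drop the subscript $s$ and use primes for derivatives in $s$. From $\alpha\theta\Lambda^\alpha=q\Lambda$ we obtain $\Lambda'=\Lambda/q$, $D'=\Lambda-1$, and

$$
\alpha D=q(\Lambda-1)+1-s,\qquad
\frac{x'}{x}=\frac{\Lambda-1}{\alpha D},\qquad
\frac{y'}{y}=-\frac{1-s}{q\,\alpha D}. \tag{4}
$$

So $x$ is strictly increasing and $y$ is strictly decreasing. At $s_H$ both equal $((\theta-1)/\kappa)^{1/\alpha}$, which is at least one exactly when $g\ge1$. Assumption (3) says that $y_1<1<x_1$.

It follows that $y_s\le1\le x_s$ holds on an interval $[\underline s,1]$ with $\underline s<1$, and that both inequalities are strict for $s>\underline s$. If $g\ge1$, then $y_{\underline s}=1$. If $g<1$, then $x_{\underline s}=1>y_{\underline s}$.

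For $s\in(\underline s,1]$, and also for $s=\underline s$ when $g<1$, define $a_s=(t_s,l_s)$ by

$$
t_s=\frac{x_s-1}{\Lambda_s-1},\qquad l_s=\frac{t_s}{y_s},\qquad\text{so that}\qquad
1-l_s=\frac{1-t_s}{x_s}=\frac{1-y_s}{x_s-y_s}.
$$

For all $s\in[\underline s,1]$ define

$$
w_s=x_s^{\beta},\qquad M(s)=s\Bigl(1-\frac1{x_s}\Bigr),\qquad Y_s=\bigl(1-\beta M(s)\bigr)w_s. \tag{5}
$$

We use the shadow prices $\rho=s\beta x_s^{-\alpha}$ for land and $v=q_sw_s$ for labor. Substitution gives

$$
\rho+\kappa=\beta\theta y_s^{-\alpha},\qquad v=\alpha\theta y_s^{\beta},\qquad \rho x_s+v=w_s,\qquad \rho+v=Y_s. \tag{6}
$$

In particular $Y_{\underline s}=g$ if $g\ge1$, and $Y_{\underline s}=w_{\underline s}=1$ if $g<1$.

**Lemma 1 (The Frontier).** *Let $s\in[\underline s,1]$. If $w(a)\le w_s$, or if $s=1$, then $Y(a)\le Y_s$. For $s>\underline s$, equality holds exactly when $a=a_s$. In particular, $a_1$ is the unique first best.*

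*Proof:* By concavity and the first two identities in (6),

$$
\theta F(t,l)-\kappa t\le\rho t+vl,
$$

with equality exactly when $t=y_sl$.

The function $\phi(\xi)=\rho\xi+v-\xi^\beta$ is strictly convex, with $\phi(x_s)=0$ and $\phi'(x_s)=-(1-s)\beta x_s^{-\alpha}\le0$. So $\phi>0$ on $[0,x_s)$, and also on $(x_s,\infty)$ if $s=1$. For $l<1$, taking $\xi=(1-t)/(1-l)$ gives

$$
F(1-t,1-l)\le\rho(1-t)+v(1-l),
$$

with equality exactly when $1-t=x_s(1-l)$. The same is trivially true at full enclosure.

Adding the two inequalities gives $Y\le\rho+v=Y_s$. For $s>\underline s$, the two equality conditions have the unique solution $a_s$. ∎

### 5.2 Time-invariant policy

Let $s_+=\max\{\underline s,0\}$. On $[s_+,1]$ the function $M$ is continuous, nonnegative and strictly increasing. Define $\mu^*=M(1)$.

At the first best both sectors have average product $w_1$, so $Y_1=w_1-\kappa t_1$. Comparing this with (5), and using $x_1=\bar l/\bar l^1_0<\Lambda_1$, gives

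$$
\mu^*=\frac{\kappa t_1}{\beta w_1}=1-\frac{\bar l^1_0}{\bar l}<1-\theta^{-1/\beta}. \tag{7}
$$

The first expression is the ratio of enclosure costs to total land rent.

**Proposition 2 (Optimal Time-Invariant Policy).** *Assume (3).*

- ***No gain:*** *if $\mu\le M(s_+)$, then $U(\mu)=U(0)=Y_{s_+}$.*
- ***Partial correction:*** *if $M(s_+)<\mu<\mu^*$, the unique optimum is $a_s$, where $s\in(s_+,1)$ solves $M(s)=\mu$.*
- ***First best:*** *if $\mu\ge\mu^*$, the unique optimum is $a_s$ with $s=1$.*

*In the last two cases, $a_s$ is the unique equilibrium under three instruments: an access fee $\beta\mu w$, a subsidy $\beta(s-\mu)w$ per employee, and a tax on each enclosed unit equal to $s$ times the rent of a unit of common land. They run no deficit in equilibrium.*

*Proof:* Let $s\in[s_+,1]$ and $\mu=M(s)$, and suppose $w(a)>w_s$. If $w(a)=w_u$ for some $u\in(s,1]$, Lemma 1 gives

$$
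Y(a)\le Y_u=q_{M(u)}w_u<q_\mu w(a).
$$

If $w(a)>w_1$, it gives $Y(a)\le Y_1=q_{\mu^*}w_1<q_\mu w(a)$. So every sustainable allocation has $w(a)\le w_s$, and hence $Y(a)\le Y_s$.

For $s>s_+$, the allocation $a_s$ is sustainable by (5), and by Lemma 1 it alone attains this bound. This proves the second and third cases. For the first case, note that $Y_{s_+}$ is attained even at $\mu=0$. It is attained by $a_0$ if $\underline s<0$, and otherwise by no enclosure or full enclosure.

Under the three instruments, workers receive $q_\mu w$, and labor costs employers $q_\mu w-\beta(s-\mu)w=q_sw$. At enclosure rate $t$, labor market clearing then makes land per commoner equal to $1+(\Lambda_s-1)t$. As in BC's Section 5.3, the net return to enclosing is

$$
\frac{\beta D_s}{(1+(\Lambda_s-1)t)^{\alpha}}-\kappa .
$$

This is strictly decreasing in $t$ and vanishes at $t_s$, so $a_s$ is the unique equilibrium.

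The rent of a unit of common land is $\beta w_s/x_s$, and $l_s-t_s/x_s=1-1/x_s$. Net public receipts are therefore

$$
\beta w_s\Bigl[\mu(1-l_s)-(s-\mu)l_s+\frac{s\,t_s}{x_s}\Bigr]=\beta w_s\bigl[\mu-M(s)\bigr]\ge0.\qquad∎
$$

BC's two instruments reach a first best with partial enclosure only when $\mu=1$, since otherwise $\Lambda_\mu\ne\Lambda_1$ and labor is misallocated. Returning the revenue as a hiring subsidy lowers the requirement to (7). For example, with $\alpha=2/3$ and a five percent productivity gain, $\mu=0.14$ suffices at every population density.

The proposition also shows that a pure enclosure subsidy is never the right remedy for insufficient enclosure. Take a high-TFP economy and a partial enclosure that beats laissez-faire, with labor allocated as under open access. The ratio of its two labor intensities is $\Lambda_0$, so it differs from every $a_s$ with $s>0$. For each $\mu$, it is therefore either unsustainable or strictly worse than a sustainable allocation.

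### 5.3 The shape of the frontier

A plan can average points on the frontier, so its value depends on the frontier's curvature. Wherever $a_s$ is defined, let

$$
\psi(s)=(1-s)(1-l_s),\qquad I(s)=Y_s-\psi(s)w_s .
$$

These are the slope and intercept of the tangent to the curve $s\mapsto(w_s,Y_s)$.

To see this, differentiate (6). The first two identities give $y\rho'+v'=0$. Since $\rho x'=sw'$, the last two then give $(1-s)w'=(x-y)\rho'$ and $Y'=(1-y)\rho'$. Hence

$$
Y'=\psi\,w',\qquad I'=-\psi'\,w. \tag{8}
$$

The main technical step is to show that the frontier is either concave, or first convex and then concave.

**Lemma 2 (Single Crossing).** *There is $s^c\in[\underline s,1)$ such that $I<g$ on $(\underline s,s^c)$ and $I>g$ on $(s^c,1]$. The slope $\psi$ is strictly decreasing on $(s^c,1]$. If $g\ge1$, then $s^c>\underline s$. If $g<1$, then $s^c>\underline s$ exactly when $\underline s<g$.*

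*Proof:* For $s\in(\underline s,1)$ put

$$
z=\Lambda-1,\qquad k=\frac{q}{1-s},\qquad P=1+kz,\qquad Q=P+z,\qquad R=\frac{z}{PQ}.
$$

Then $z'=(1+z)/q$ and $k'>0$, and (4) gives $-y'/y=1/(qP)$.

Write $\psi=d\,(1/y-1)$ with $d=(1-s)/z$. Since $-d'/d=Q/(qz)$,

$$
\psi'=\frac{dQ}{qz}\,(1-H),\qquad\text{where }H=\frac{1-R}{y}.
$$

We claim that $H$ is strictly increasing. Regarding $R$ as a function of $z$ and $k$,

$$
qyH'=\frac{1-R}{P}-(1+z)\frac{\partial R}{\partial z}-qk'\,\frac{\partial R}{\partial k}.
$$

We have $\partial R/\partial k<0$. Also, since $Q>1+z$ and $PQ-z>1$,

$$
(1+z)\frac{\partial R}{\partial z}
=\frac{(1+z)\bigl(1-k(k+1)z^2\bigr)}{P^2Q^2}
<\frac1{P^2Q}<\frac{PQ-z}{P^2Q}=\frac{1-R}{P}.
$$

So $H'>0$, as claimed.

Now $\psi>0$ on $(\underline s,1)$ and $\psi(1)=0$. Hence $\psi$ either strictly decreases throughout, or strictly increases and then strictly decreases. By (8), $I$ moves in the opposite direction. Also $I(1)=Y_1>Y_{\underline s}\ge g$.

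Suppose $g<1$. At $\underline s$ we have $1/y=1+z$ and $R<z/(1+z)$, so $H>1$. Hence $\psi$ strictly decreases throughout. So $I$ strictly increases from $I(\underline s)=1-(1-\underline s)=\underline s$, and the conclusions follow.

Suppose $g\ge1$, so that $Y_s\to g$ as $s\downarrow\underline s$. If $\psi$ decreases throughout, it is bounded away from zero near $\underline s$, and so $I<g$ near $\underline s$. If $\psi$ increases at first, then on that initial interval $I$ strictly decreases from a limit of at most $g$. In both cases $I$ starts below $g$ and crosses it exactly once, in the range where $\psi$ is decreasing. ∎

Define

$$
\hat s=\max\{s^c,0\},\qquad \hat\mu=M(\hat s),\qquad \sigma=\psi(\hat s).
$$

Then $0\le\hat\mu<\mu^*$ and $\sigma>0$.

For $s\ge\hat s$ we have $M(s)\le s$ and $\psi(s)\le1-s$, so $I(s)\ge\alpha sw_s$. Together with Lemma 2, this gives

$$
I(s)\ge g^+=\max\{g,0\}\qquad\text{for }s\in[\hat s,1]. \tag{9}
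$$

If $\hat\mu>0$, then $\hat s=s^c>0$. In that case also $s^c>\underline s$: by Lemma 2 if $g\ge1$, and because $M(\underline s)=0$ if $g<1$. Hence

$$
\hat\mu>0\quad\Longrightarrow\quad g=I(\hat s)=(q_{\hat\mu}-\sigma)\,w_{\hat s}>0. \tag{10}
$$

**Lemma 3 (Supporting Lines).** *For $s\in[\hat s,1]$, every allocation satisfies*

$$
Y(a)\le I(s)+\psi(s)\,w(a).
$$

*If $\hat\mu>0$ and $s=\hat s$, equality holds exactly at $a_{\hat s}$ and at full enclosure.*

*Proof:* Let $T(w)=I(s)+\psi(s)w$. We consider four ranges of $w=w(a)$.

(i) *$w=w_u$ with $u\in[s^c,1]$.* The frontier is strictly concave here, by (8) and Lemma 2. With Lemma 1, this gives $Y(a)\le Y_u\le T(w)$. The second inequality is strict unless $u=s$.

(ii) *$w>w_1$.* Then $Y(a)<Y_1\le T(w_1)\le T(w)$.

(iii) *$w=w_u$ with $u\in[\underline s,s^c)$.* By (8), the derivative of $(Y_u-g)/w_u$ has the sign of $g-I(u)$, which is positive on $(\underline s,s^c)$. So the point $(w_u,Y_u)$ lies strictly below the segment from $(0,g)$ to $(w_{s^c},Y_{s^c})$. Both ends of the segment lie on or below $T$, by (9) and (i). Hence $Y(a)\le Y_u<T(w)$.

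(iv) *$w<w_{\underline s}$.* If $g\ge1$, Lemma 1 and (9) give $Y(a)\le g\le T(w)$.

If $g<1$, then $w<1$, so $t\ge l$ and $t\ge F(t,l)$. Let $e=F(1-t,1-l)$, so that $e\le w$. Superadditivity gives $F(t,l)\le1-e$. Therefore

$$
Y(a)\le gF(t,l)+e\le g^+(1-e)+e\le g^++(1-g^+)w .
$$

The right side is affine in $w$. It is at most $T$ at $w=0$, by (9). At $w=1=w_{\underline s}$ it equals $Y_{\underline s}$, which is at most $T(1)$ by (i) or (iii). So $Y(a)\le T(w)$.

Finally, let $\hat\mu>0$ and $s=\hat s$. Equality in (i) requires $a=a_{\hat s}$, and (ii) and (iii) are strict. Case (iv) is strict when $w>0$: for $g\ge1$ because $\sigma>0$, and for $g<1$ because (iii) gives $Y_{\underline s}<T(1)$. When $w=0$ we have $t=1$ and $Y(a)=\theta l^\alpha-\kappa$. This equals $T(0)=g$ exactly when $l=1$. ∎

### 5.4 The optimal plan

**Proposition 3 (The Limit of Self-Financing Policy).** *Assume (3).*

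- ***First best:*** *if $\mu\ge\mu^*$, then $V(\mu)=Y_1$.*
- ***Time-invariant policy:*** *if $\hat\mu\le\mu<\mu^*$, then $V(\mu)=U(\mu)=Y_s<Y_1$, where $s\in[\hat s,1)$ solves $M(s)=\mu$.*
- ***A phase of full enclosure:*** *if $0\le\mu<\hat\mu$, then*

$$
U(\mu)<V(\mu)=\frac{q_\mu\,g}{q_\mu-\sigma}<Y_1 .
$$

*In the last case the optimal plan is unique. It uses $a_{\hat s}$ with weight*

$$
p=\frac{q_{\hat\mu}-\sigma}{q_\mu-\sigma}\in(0,1)
$$

*and full enclosure with weight $1-p$.*

*Proof:* The first case follows from Proposition 2 and Lemma 1.

In the second case, take a sustainable plan and let $\bar w=E[w]$. If $\bar w=w_u$ for some $u\in(s,1]$, then Lemma 3 at $u$ gives $E[Y]\le Y_u<q_\mu\bar w$, contrary to (1). If $\bar w>w_1$, then $E[Y]\le Y_1<q_\mu\bar w$, again contrary to (1). So $\bar w\le w_s$, and Lemma 3 at $s$ gives $E[Y]\le Y_s$. The allocation $a_s$ is sustainable and attains this bound, and $Y_s<Y_1$ by (8).

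In the third case, (10) gives $q_\mu>q_{\hat\mu}>\sigma$, so $p\in(0,1)$. Lemma 3 and (1) give

$$
E[Y]\le g+\sigma E[w]\le g+\frac{\sigma}{q_\mu}E[Y],
$$

and hence $E[Y]\le q_\mu g/(q_\mu-\sigma)$.

Equality holds exactly when the plan uses only $a_{\hat s}$ and full enclosure, and (1) binds. If such a plan puts weight $p$ on $a_{\hat s}$, then (1) binds exactly when $(q_\mu-\sigma)\,p\,w_{\hat s}=g$. By (10), this is the stated $p$.

The unique optimum mixes two allocations, so $V(\mu)>U(\mu)$. Neither of them is the first best, so $V(\mu)<Y_1$. ∎

In the third case, the allocation $a_{\hat s}$ does not depend on $\mu$. A weaker state runs the same two regimes but spends more time in full enclosure.

The plan need not reverse any enclosure. The state can borrow to subsidize employment under $a_{\hat s}$, then close the remaining commons and repay from land rents. If enclosure is reversible, it can instead close the commons first and accumulate a fund.

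## 6 Extensions and applications

### 6.1 Where a weak state closes the commons

By Proposition 3, $V(0)>U(0)$ exactly when $\hat\mu>0$. Like BC's regimes, this region is bounded by a single locus in productivity and population density.

**Proposition 4 (A Density Threshold).** *Fix $\alpha$, $c/A$ and $\theta>1$. There is $\bar l^W\in(\bar l^1_0,\bar l^1_1)$ such that $\hat\mu=0$ for $\bar l\in(\bar l^1_0,\bar l^W)$ and $\hat\mu>0$ for $\bar l\in(\bar l^W,\bar l^1_1)$.*

*Proof:* We have $\hat\mu>0$ exactly when $s^c>s_+$. Also, $\underline s<0$ exactly when $\Lambda_0>1$ and $y_0<1<x_0$, that is, when $\beta\theta<\kappa<\beta\theta\Lambda_0^\alpha$. If this interval is nonempty, it contains $\theta-1=\beta D_{s_H}$, the value of $\kappa$ at which $g=1$. So as $\kappa$ rises through (3), the following cases occur in order, the second only if $\Lambda_0>1$.

(a) *$\underline s\ge0$ and $g\ge1$.* Then $\hat\mu>0$ by Lemma 2. This case occurs at $\kappa=\beta\theta$ if $\Lambda_0>1$, and at $\kappa=\theta-1$ otherwise. These values give $y_0=1$ and $y_{s_H}=1$ respectively, so they satisfy (3).

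(b) *$\underline s<0$.* Then $\hat\mu>0$ exactly when $I(0)<g$. By (6), $I(0)=w_0l_0=\alpha\theta y_0^{-\alpha}t_0$ and $g=\theta-\beta\theta y_0^{-\alpha}$. The condition is therefore $\chi(t_0)>0$, where

$$
\chi(t)=\Bigl(\frac{1+(\Lambda_0-1)t}{\Lambda_0}\Bigr)^{\alpha}-\beta-\alpha t .
$$

The function $\chi$ is strictly concave with $\chi(1)=0$, and $t_0$ falls from $1$ to $0$ as $\kappa$ rises. So the condition holds on an initial part of this case. It holds on all of it if $\chi(0)\ge0$.

(c) *$\underline s\ge0$ and $g<1$.* By Lemma 2, $\hat\mu>0$ exactly when $\underline s<\theta-\kappa$. Here $\underline s$ solves $\beta D_{\underline s}=\kappa$ and rises with $\kappa$. So the condition holds on an initial part of this case, possibly empty. It fails near the top of the range, where $\underline s\to1$ while $\theta-\kappa$ is below one and falling.

Finally, suppose $\Lambda_0>1$ and the condition holds somewhere in (c). Then it holds at $\kappa=\beta\theta\Lambda_0^\alpha$, where $\underline s=0$. This gives $\beta\Lambda_0^\alpha<1$, so $\chi(0)>0$ and the condition holds throughout (b).

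Thus $\hat\mu>0$ on an initial interval of values of $\kappa$ that ends strictly inside (3). Since $\kappa$ falls with $\bar l$, the result follows. ∎

### 6.2 A numerical example

BC draw their figures for $\alpha=2/3$ and $c/A=1$. Take in addition $\theta=2$ and $\bar l=1$, a point in their region of insufficient enclosure. Evaluating the formulas numerically gives the following rounded values.

| Policy | Capacity $\mu$ needed | Land enclosed | Net output |
|---|---|---|---|
| Laissez-faire, which attains $U(0)$ | 0 | 0.21 | 1.089 |
| BC's second best | 0.13 | 0.42 | 1.111 |
| Best time-invariant policy at that capacity | 0.13 | 0.27 | 1.128 |
| Best plan at $\mu=0$ | 0 | 0.31 with weight 0.87, otherwise 1 | 1.131 |
| Best plan at $\hat\mu$ | 0.34 | 0.31 | 1.151 |
| First best | 0.72 | 0.37 | 1.161 |

A state with $\mu=0$ cannot finance BC's second best here. It can nevertheless surpass it, by closing the commons for about 13 percent of discounted time.

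### 6.3 Heterogeneous land

The formula for $\mu^*$ and the optimality of setting both of BC's parameters equal do not require identical plots. Suppose there are finitely many types of land. Type $j$ has area $S_j$. A unit worked by $n$ workers yields $A_jn^\alpha$ if common, and $\theta_jA_jn^\alpha-\kappa_j$ if enclosed. Free movement gives all common land the same average product $w$. An allocation is $\mu$-sustainable if $Y\ge q_\mu w$.

**Proposition 5 (Heterogeneous Plots).**

1. *Suppose a first-best allocation leaves some land unenclosed and has gross output $Z$ and enclosure costs $C$. It is $\mu$-sustainable exactly when $\mu\ge C/(\beta Z)$. This threshold is below one.*
2. *Let $s\in(0,1]$. Suppose an equilibrium with regulation and compensation both equal to $s$ leaves some land unenclosed and satisfies $Y=q_\mu w$. Then it maximizes output among $\mu$-sustainable allocations.*

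*Proof:* At a first best, the marginal products of labor are equal on all land. So the average products are equal too, and $w=Z$. Sustainability then reads $Z-C\ge(1-\beta\mu)Z$.

On each enclosed unit, the marginal product of land, which is $\beta$ times gross output, covers $\kappa_j$. Otherwise enclosing less would raise net output. Since the commons also produces, $C<\beta Z$. This proves part 1.

For part 2, let $n_j(w)=(A_j/w)^{1/\beta}$ be employment on a unit of common land, and let $\pi_j(v)=\max_n\{\theta_jA_jn^\alpha-vn\}-\kappa_j$. Define

$$
B(w)=q_sw+\sum_jS_j\max\{\pi_j(q_sw),\ \beta s\,w\,n_j(w)\}.
$$

We claim that any allocation whose average product on the commons is at most $w$ has $Y\le B(w)$. Value labor at $v=q_sw\ge\alpha w$. An enclosed unit yields a surplus of at most $\pi_j(v)$. A common unit employs $n\ge n_j(w)$ workers, and on that range $A_jn^\alpha-vn$ is decreasing. So it yields at most $(w-v)n_j(w)=\beta s\,w\,n_j(w)$. Summing over land and adding the value of labor proves the claim.

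In the equilibrium, employers pay $q_sw$ and the compensation due on a unit of type $j$ is $\beta s\,w\,n_j(w)$. Each plot therefore attains its maximum, and $Y=B(w)=q_\mu w$.

Each maximum in $B$ is positive and decreasing in $w$, so $B(w)/w$ is strictly decreasing. An allocation with average product $\tilde w>w$ thus has output at most $B(\tilde w)<q_\mu\tilde w$, and is not sustainable. Every other allocation has output at most $B(w)$. ∎

We do not claim the constrained efficiency of laissez-faire for heterogeneous land. There, inframarginal plots can earn net rents that the state could tax.

## 7 Conclusions

In BC's economy, the value of land policy depends on how much can be collected from people on the commons. If nothing can, insufficient enclosure cannot be corrected by any time-invariant policy. If the collectible share of possession rents reaches the first-best share of rent spent on enclosure, the first best is attainable. Propositions 2 and 3 give the exact limit between these cases.

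The upper bounds remain valid under any further restriction on policy, such as borrowing limits or a subsistence wage. Attaining the bound for $\mu<\hat\mu$ is more demanding. It uses a perfect capital market and the absence of any outside option once the commons is closed, and it takes no account of the hardship of that phase. That result gives a fiscal reason why even a government seeking only to raise output might close the commons. It is not a recommendation to do so.

## References

Baker, Matthew J., and Jonathan Conning. 2023. "A Model of Enclosures: Coordination, Conflict, and Efficiency in the Transformation of Land Property Rights." arXiv:2311.01592. Numbering follows the January 2025 version.

Besley, Timothy, and Torsten Persson. 2009. "The Origins of State Capacity: Property Rights, Taxation, and Politics." *American Economic Review* 99 (4): 1218–1244.

Bhagwati, Jagdish N., and T. N. Srinivasan. 1974. "On Reanalyzing the Harris-Todaro Model: Policy Rankings in the Case of Sector-Specific Sticky Wages." *American Economic Review* 64 (3): 502–508.

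Costello, Christopher, Nicolas Quérou, and Agnes Tomini. 2015. "Partial Enclosure of the Commons." *Journal of Public Economics* 121: 69–78.

de Meza, David, and J. R. Gould. 1992. "The Social Efficiency of Private Decisions to Enforce Property Rights." *Journal of Political Economy* 100 (3): 561–580.

Domar, Evsey D. 1970. "The Causes of Slavery or Serfdom: A Hypothesis." *Journal of Economic History* 30 (1): 18–32.

Emran, M. Shahe, and Joseph E. Stiglitz. 2005. "On Selective Indirect Tax Reform in Developing Countries." *Journal of Public Economics* 89 (4): 599–623.

Fischer, Carolyn, and Ramanan Laxminarayan. 2010. "Managing Partially Protected Resources under Uncertainty." *Journal of Environmental Economics and Management* 59: 129–141.

Hagedorn, Marcus. 2010. "Ramsey Tax Cycles." *Review of Economic Studies* 77 (3): 1042–1071.

McCool, Thomas. 1982. "Wage Subsidies and Distortionary Taxes in a Mobile Capital Harris-Todaro Model." *Economica* 49: 69–79.

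Samuelson, Paul A. 1974. "Is the Rent-Collector Worthy of His Full Hire?" *Eastern Economic Journal* 1 (1): 7–10.

Stiglitz, Joseph E. 1982. "Utilitarianism and Horizontal Equity: The Case for Random Taxation." *Journal of Public Economics* 18 (1): 1–33.

Wakefield, Edward Gibbon. 1849. *A View of the Art of Colonization.* London: J. W. Parker.

Weitzman, Martin L. 1974. "Free Access vs Private Ownership as Alternative Systems for Managing Common Property." *Journal of Economic Theory* 8 (2): 225–234.
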